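# TIGHT BOUNDS FOR DETERMINISTIC METHODS WITH PROBABILITY ORACLES OF ABSOLUTE PRECISION, WITH APPLICATION TO JOINT CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical integration usually delivers the probability in a joint chance constraint, and its gradient, with an absolute error. Such an oracle need not provide a cutting plane where the probability is small. We determine the cost of this defect for deterministic black-box methods that minimize a linear function, to accuracy $\varepsilon$, under a log-concave $L$-Lipschitz probability constraint in the unit ball of $\mathbb R^n$. We assume a Slater ball of fixed radius, a sufficiently precise oracle, $n$ and $1/\varepsilon$ large, and $\log L\le n/\log^2n$. For $\varepsilon\ge n^{-1/2}$ the optimal number of calls is $\Theta(\varepsilon^{-2}\log(2+L\varepsilon^3))$. For $L\ge n^2$ and $1/L\le\varepsilon\le n^{-1/2}$ it is $\Theta(\log L)$ times the usual first-order complexity, hence $\Theta(n\log^2L)$ when $\varepsilon=1/L$. If $L\ge\min(n,\varepsilon^{-2})^2$ and the permitted oracle error is at least $\exp(-L^{1/10})$, these lower bounds hold for linear constraints with independent Gaussian right-hand sides.

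**Key words.** Joint Chance Constraints, Inexact Oracles, Oracle Complexity, Supporting Hyperplane Method

**AMS subject classifications.** 68Q17, 90C15, 90C25, 90C60

## 1. Introduction and Motivation.

When a system of random inequalities must hold with a prescribed reliability, as in the management of water reservoirs, the decision problem often reads

$$\min\{f(x):x\in X,\ \varphi(x)\ge p\}.\tag{1.1}$$

Here $f$ is linear, $X$ is compact and convex, and $\varphi$ is a log-concave probability function. The constraint $c=\log p-\log\varphi$ is convex, but can only be evaluated approximately. Van Ackooij and Sagastizábal [20] designed bundle methods that tolerate this inexactness, even when the linearizations of $c$ lie slightly above $c$.

The integration code used in [20], due to Genz [7], controls the *absolute* error in $\varphi$. This controls the error in $c$ only where $\varphi$ is bounded away from zero, and [20, § 5.6] accordingly keeps all the iterates in such a region. The supporting hyperplane method [21, 15] instead locates the boundary by a line search before each cut. In [20, § 6.3] this search is identified as the reason why its iterations are several times more expensive than bundle iterations.

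One may hope for a method that needs neither short steps nor line searches, and is as fast as if $c$ had an exact oracle. For problems normalized to the unit ball, this would mean a number of calls of order

$$N(n,\varepsilon)=n\log\Big(1+\frac1{n\varepsilon^2}\Big),$$

see [13, 3, 14]. We show when this is possible. The deciding parameter is the Lipschitz constant $L$ of $\varphi$, which is roughly the size of $X$ divided by the size of the noise. We consider deterministic methods that access $\varphi$ only through the oracle. Under the normalization and precision assumptions of § 2.1, for large $n$ and $1/\varepsilon$ with $\log L\le n/\log^2n$, the results are as follows.

- If $\varepsilon\ge n^{-1/2}$, the complexity is of order $N(n,\varepsilon)\log(2+L\varepsilon^3)$. The cost of locating the boundary can thus be reduced to a constant factor exactly when $L=O(\varepsilon^{-3})$.
- If $L\ge n^2$ and $1/L\le\varepsilon\le n^{-1/2}$, the complexity is of order $N(n,\varepsilon)\log L$. No method improves on a full bisection for every cut by more than a constant factor. Solving the problem down to the scale of the noise takes order $n\log^2L$ calls, rather than $n\log L$.

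We also show that a method that never evaluates a point of zero probability needs $\Omega(L)$ calls.

Sec. 2 fixes the oracle model and gives the algorithms. Sec. 3 builds the hard instances, in a purely geometric setting. Sec. 4 derives the complexity of (1.1) and compares it with the literature, and Sec. 5 treats Gaussian constraints. Some remarks on the scope of the results close the paper.

## 2. Designing Methods for Oracles of Absolute Precision.

Throughout, $B$ is the Euclidean unit ball and $\log$ is the natural logarithm. The constants in $O,\Omega,\Theta$ are absolute.

**2.1. The setting.** We take $f(x)=x_n$, a level $p\in[1/2,0.99]$, and a known compact convex set $X$ with $\frac12B\subset X\subset B$. The function $\varphi:\mathbb R^n\to[0,1]$ is log-concave and $L$-Lipschitz, with $L\ge1$.

If $\varphi(x)>0$, a *gradient* of $\varphi$ at $x$ is $\varphi(x)$ times a supergradient of $\log\varphi$. If $\varphi(x)=0$, the gradient is $0$. Gradients have norm at most $L$. At $x\in X$ the oracle returns $(\varphi_x,g_x)$ such that

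$$|\varphi_x-\varphi(x)|\le\eta,\qquad\|g_x-g\|\le\zeta:=\eta L\quad\text{for some gradient }g\text{ at }x.\tag{2.1}$$

The precision satisfies $0\le\eta\le10^{-4}\min(\varepsilon,1/L)$, so $\eta\le\zeta\le10^{-4}$. Exact oracles are included.

As in [20, Thm. 4.1], the output is compared with points that are feasible with a margin proportional to the oracle error. Let

$$X_\eta=\{y\in X:\varphi(y)\ge p+25\zeta\},\qquad f_\eta=\min_{X_\eta}f.$$

We assume that the convex set $X_\eta$ contains a ball of radius $1/8$ with a known center $x^s$. An *$\varepsilon$-solution* is a point $x\in X$ with $\varphi(x)\ge p$ and $f(x)\le f_\eta+\varepsilon$.

A *method* knows all the data except $\varphi$. It chooses its queries and its output by deterministic Borel rules, with unlimited computation. We write $\mathrm{Comp}$ for the least number of calls with which some method finds an $\varepsilon$-solution for every such $\varphi$ and every oracle (2.1).

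For $z,y\in X$, concavity of $\log\varphi$ and the inequality $\log a-\log b\ge a-b$ for $1\ge a\ge b>0$ give

$$\varphi(y)\ge\varphi(z)\ge\tfrac15\quad\Longrightarrow\quad\langle g_z,y-z\rangle\ge\tfrac15\big(\varphi(y)-\varphi(z)\big)-\zeta\|y-z\|.\tag{2.2}$$

**2.2. Finding a cut.** The next routine moves a feasible point $x$ towards a trial point $y$. It is designed so that a long bisection is always rewarded with a deep cut.

**Algorithm 2.1.** *The input is $x,y\in X$ with $\varphi(x)\ge p$, and $\tau\in\{\frac12,\frac14,\dots\}$. Write $z(t)=x+t(y-x)$. A point $z=z(t)$ is accepted if $\varphi_z\ge p+\eta$ or $\langle g_z,y-x\rangle>2\zeta$.*

**Step 1 (Doubling)** *Call the oracle at $t=\tau,2\tau,4\tau,\dots,\frac12$ until a point is not accepted. Let $\bar t$ be the last accepted value, or $0$ if there is none. If $\bar t=\frac12$, return $\bar t$ without a cut. Otherwise let $z=z(t^+)$ be the rejected point. If $\varphi_z\ge\frac14$, return $\bar t$, $g=g_z$ and $D=0$.*

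**Step 2 (Bisection)** *Set $t^-=\bar t$ and $q_k=\frac14+\frac1{4(k+1)}$. For $k=1,2,\dots$, call the oracle at $z=z(t)$, where $t=(t^-+t^+)/2$. If $\varphi_z<\frac14$, set $t^+=t$. If $\varphi_z\ge q_k$, set $t^-=t$. Otherwise return $\bar t$, $g=g_z$ and $D=\langle g,x-y\rangle/(2\|g\|)$.*

**Lemma 2.2 (Cost and depth of a cut).** *Algorithm 2.1 terminates with $\varphi(z(\bar t))\ge p$. If it returns a cut, then $g\ne0$, $0\le D\le2$, and*

$$\langle g,y'-y\rangle\ge D\|g\|\quad\text{for all }y'\in X_\eta.\tag{2.3}$$

*Step 1 makes at most $2+\log_2(1+\bar t/\tau)$ calls. If Step 2 is reached, its number $k$ of calls satisfies*

$$k\le2\log_2L+9\qquad\text{and}\qquad2^{k/2}\le2000\,LD(\tau+\bar t).\tag{2.4}$$

*Proof.* If $\langle g_z,y-x\rangle>2\zeta$, an exact gradient at $z$ has a negative inner product with $x-z$. Hence $\varphi(z)\ge\varphi(x)$. So every accepted point is feasible.

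Suppose Step 1 returns a cut. Then $\frac15\le\varphi(z)<p+2\zeta$, and (2.2) gives $\langle g,y'-z\rangle>23\zeta/5-2\zeta\ge2\zeta$ on $X_\eta$. Since $z$ was rejected, $\langle g,y-z\rangle\le2\zeta$. Therefore $\langle g,y'-y\rangle>0$, which gives (2.3) and $g\ne0$.

In Step 2, the initial bracket has length $w\le\min(\frac12,\tau+\bar t)$. Before the $k$-th call,

$$\varphi(z(t^-))\ge q_{k-1}-\eta,\qquad\varphi(z(t^+))<\tfrac14+\eta,\qquad t^+-t^-=2^{1-k}w.$$

The Lipschitz property yields $1/(4k)\le2\eta+2^{1-k}L$. This is false for $k^*=\lceil2\log_2L\rceil+8$, because $k^*\le9\sqrt L$. So the routine returns at some $k<k^*$, and then $4\eta\le1/(4k(k+1))$. At the last point $z$,

$$\varphi(z(t^-))-\varphi(z)\ge q_{k-1}-q_k-2\eta\ge\frac1{8k(k+1)}.$$

Apply (2.2) with $z(t^-)-z=2^{-k}w(x-y)$. Since $k(k+1)\le6\cdot2^{k/2}$,

$$\langle g,x-y\rangle\ge\frac{2^k}{40k(k+1)w}-2\zeta\ge\frac{2^{k/2}}{480\,w}.$$

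As $\|g\|\le2L$, this proves (2.4). Moreover $\varphi(z)\le\frac38+\eta$, so (2.2) gives $\langle g,y'-z\rangle\ge0$ on $X_\eta$. Adding $\langle g,z-y\rangle=(1-t)\langle g,x-y\rangle\ge D\|g\|$ proves (2.3), which in turn implies $D\le2$. □

**2.3. Two solvers.** The first solver uses the search inside a level method. Every displacement of the feasible point lowers the objective, which limits the total displacement.

**Algorithm 2.3.**

**Step 0 (Initialization)** *Set $x=x^s$, $f_{\rm low}=\min_Xf$ and $\Delta=2$.*

**Step 1 (New phase)** *If $\Delta\le\varepsilon$, output $x$. Otherwise set $\rho=\Delta/64$, $\nu=1+4/\rho^2$ and $E=0$. Let $\tau$ be the power of two in $(\frac1{2\nu},\frac1\nu]$. Choose $y$ in $Y=\{y\in X:f(y)\le f_{\rm low}+\Delta/2\}$.*

**Step 2 (Search)** *If $f(x)\le f_{\rm low}+3\Delta/4$, go to Step 4. Otherwise run Algorithm 2.1 and replace $x$ by $z(\bar t)$. If there is no cut, go to Step 4.*

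**Step 3 (Projection)** *Replace $y$ by the projection of $y+(D+\rho)g/\|g\|$ onto $Y$, and add $(D+\rho)^2$ to $E$. If $E\le4$, go to Step 2. Otherwise add $\Delta/4$ to $f_{\rm low}$.*

**Step 4 (End of phase)** *Replace $\Delta$ by $3\Delta/4$ and go to Step 1.*

**Proposition 2.4 (Amortized searches).** *For $0<\varepsilon\le1$, Algorithm 2.3 finds an $\varepsilon$-solution with $O(\varepsilon^{-2}\log(2+L\varepsilon^3))$ calls.*

*Proof.* The point $x$ is always feasible. We check that each phase starts with $f_{\rm low}\le f_\eta$ and $f(x)\le f_{\rm low}+\Delta$. The second inequality is preserved by every exit to Step 4. In particular, a search without a cut replaces $x$ by $(x+y)/2$, whose value is at most $f_{\rm low}+3\Delta/4$.

For the first inequality, suppose $f_\eta\le f_{\rm low}+\Delta/4$. Shrinking the Slater ball by the factor $\Delta/8$ towards a minimizer of $f$ on $X_\eta$ gives a ball $u+\rho B\subset Y\cap X_\eta$. By (2.3), $\langle g,u-y\rangle\ge(D+\rho)\|g\|$. Thus Step 3 decreases $\|y-u\|^2$ by at least $(D+\rho)^2$. It follows that $E\le4$, and $f_{\rm low}$ is not increased.

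A phase has at most $\nu$ searches. Index them by $j$, with $D_j=0$ if there is no cut. Then $\sum D_j^2\le8$. Search $j$ decreases $f(x)$ by at least $\bar t_j\Delta/4$, and the total decrease before the last search is below $\Delta/4$. Hence $\sum\bar t_j\le3/2$, and the doubling steps cost $O(\nu+\sum\bar t_j/\tau)=O(\nu)$ calls. Two applications of the Cauchy–Schwarz inequality give

$$\sum_j\sqrt{D_j(\tau+\bar t_j)}\le(8\nu)^{1/4}\sqrt3\le3\nu^{1/4}.$$

By (2.4) and concavity of the logarithm, the bisections cost at most

$$O(\nu)+4\sum_j\log_2\Big(1+\sqrt{LD_j(\tau+\bar t_j)}\Big)\le O(\nu)+4\nu\log_2\big(1+3L^{1/2}\nu^{-3/4}\big).$$

A phase therefore costs $O(\Delta^{-2}\log(2+L\Delta^3))$ calls. To conclude, sum over the geometric sequence of values $\Delta>\varepsilon$, using $\log(2+L\Delta^3)\le\log(2+L\varepsilon^3)+3\log(\Delta/\varepsilon)$. □

At higher accuracy we use the center of gravity method, with one bisection per cut.

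**Proposition 2.5 (One bisection per cut).** *If $n\ge2$ and $1/L\le\varepsilon\le n^{-1/2}$, then $\mathrm{Comp}=O(N(n,\varepsilon)\log L)$.*

*Proof.* Start with $P=2B$ and $x=x^s$, and let $y$ be the centroid of $P$. As long as $y\in X$, $f(y)\le f(x)-\varepsilon/2$ and no cut has been found, run Algorithm 2.1 with $\tau=\frac12$ and update $x$. A search without a cut costs one call and halves $f(x)-f(y)$. So after $O(\log L)$ calls one of three halfspaces through $y$ is available: one containing $X$, or $\{f\le f(y)\}$, or $\{\langle g,\cdot-y\rangle\ge0\}$. Intersect $P$ with it and repeat.

Suppose $x$ is not an $\varepsilon$-solution after $\nu$ rounds. Then all the halfspaces contain $\{y'\in X_\eta:f(y')\le f_\eta+\varepsilon/2\}$, and hence a ball $u+\rho B$ with $\rho=\varepsilon/32$ and $u\in B$. Let $Z$ be a centered Gaussian vector with covariance $\sigma^2I$, where $\sigma^2=\rho^2/(2\log(2+\nu/n))$. The Khatri–Šidák inequality, recalled as (G3) below, gives

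$$\mathbb P[u+Z\in P]\ge\mathbb P[\|Z\|\le1]\Big(1-\frac1{2+\nu/n}\Big)^\nu\ge\tfrac12e^{-2n}.$$

So $\operatorname{vol}P\ge\frac12e^{-2n}(2\pi\sigma^2)^{n/2}$. On the other hand, a cut through the centroid leaves at most a fraction $1-1/e$ of the volume [8]. Hence $\operatorname{vol}P\le(1-1/e)^\nu(8\pi e/n)^{n/2}$. Comparing the two bounds gives $\nu=O(n\log(2/(n\varepsilon^2)))=O(N(n,\varepsilon))$. □

## 3. Worst-Case Analysis.

From now on $d=n-1$, and points of $\mathbb R^n$ are written $(x,t)\in\mathbb R^d\times\mathbb R$. Let $F$ be the maximum of finitely many affine *pieces* $\ell$ on $\mathbb R^d$. The *band oracle* of width $\delta$ answers a query $(x,t)$ as follows.

- If $F(x)>t+\delta$, it answers "out".
- Otherwise the query is *admitted*, and the oracle lists all the pieces with $\ell(x)\ge t-\delta$.

We construct $F$ in stages. Each stage hides a random linear system, and the solution of that system is the center of the next stage. Lem. 3.1 shows that the system has a suitable solution, Lem. 3.2 shows that it is hard to solve, and Lem. 3.3 joins the stages.

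Let $\gamma$ be the standard Gaussian measure, and let $\gamma_K$ be $\gamma$ conditioned on $K$. We use the scalar tail bound $\gamma(|z|>u)\le e^{-u^2/2}$ and four known results.

- **(G1)** If a probability measure has a log-concave density with respect to $\gamma$ and $G$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2/2}$ for all real $\lambda$ [4, 11]. In particular, its covariance is at most the identity.
- **(G2)** There is a coupling of $a\sim\gamma_K$ and $Z\sim\gamma$ with $\mathbb E\|a-Z\|^2\le2\log(1/\gamma(K))$ [19].
- **(G3)** If $K$ is symmetric and convex and $S$ is a symmetric slab, then $\gamma(K\cap S)\ge\gamma(K)\gamma(S)$ [10, 18].
- **(G4)** If $K$ is symmetric and convex, then $s\mapsto\log\gamma(e^sK)$ is concave [5].

Fix $\kappa=10^{-5}$ and $\kappa_1=2^{-24}$. In this section $m_0\le m\le\kappa d$, where $m_0$ is a sufficiently large absolute constant. In particular $d$ is large.

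**Lemma 3.1 (Solvable systems).** *Let $K,Q\subset\mathbb R^d$ be closed symmetric convex sets of Gaussian measure at least $e^{-\kappa d}$, with $Q$ bounded. Let the matrix $A$ have independent rows $a_1,\dots,a_m\sim\gamma_K$. With probability at least $0.9$, all rows have norm at most $2\sqrt d$, and for every $v\in[1,2]^m$ the system $Aw=v$ has a solution in $(4\sqrt m/d)Q$.*

*Proof.* Fix a unit vector $\lambda\in\mathbb R^m$ and put $Y=A^{\mathsf T}\lambda$. Couple each row independently with a standard Gaussian vector, by (G2). The differences are independent and centered. Hence $\mathbb E\|Y-Z\|^2\le2\kappa d$ for a standard Gaussian vector $Z$. Applying (G2) to $Q$ gives $\mathbb E\operatorname{dist}(Z,Q)^2\le2\kappa d$. Therefore

$$\big|\mathbb E\|Y\|-\sqrt d\big|\le0.01\sqrt d,\qquad\mathbb E\operatorname{dist}(Y,Q)\le0.01\sqrt d.$$

Both $\|Y\|$ and $\operatorname{dist}(Y,Q)$ are 1-Lipschitz in $A$ for the Frobenius norm. By (G1), outside an event of probability at most $3e^{-d/5000}$,

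$$\big|\|Y\|-\sqrt d\big|\le0.03\sqrt d,\qquad\operatorname{dist}(Y,Q)\le0.03\sqrt d.$$

The unit sphere of $\mathbb R^m$ has a $\frac1{50}$-net of size at most $101^m\le e^{d/20000}$. So with probability at least $0.9$ these bounds hold on the whole net. In that case $\|A\|\le1.03\sqrt d/0.98\le1.1\sqrt d$. Every unit $\lambda$ then has $\|Y\|\ge0.9\sqrt d$ and $\operatorname{dist}(Y,Q)\le0.1\sqrt d$.

The point $z\in Q$ nearest to $Y$ satisfies $\langle\lambda,Az\rangle=\langle Y,z\rangle\ge d/2$. Thus the compact convex set $AQ$ contains the centered ball of radius $d/2$. Since $\|v\|\le2\sqrt m$, the result follows. □

One stage is described by the following game, with a parameter $\delta'>0$. The rows $(a_i,v_i)$, $i\le m$, are hidden. A query $(w,\beta)$ is admitted if $|\langle a_i,w\rangle-v_i|\le\beta$ for all $i$, and is answered "out" otherwise. An admitted query *discloses* every row with $|\langle a_i,w\rangle-v_i|\ge\beta-2\delta'$, together with its index.

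**Lemma 3.2 (One stage).** *Let $K,Q$ be as in Lem. 3.1. Let $b\ge1$, $\delta'\le2^{-b}/(16m)$, and*

$$T=\big\lfloor\kappa_1m\min(b,\,d/\log^2d)\big\rfloor.\tag{3.1}$$

*For every deterministic Borel strategy making $T$ queries, there are rows in $K\times[1,2]$ such that:*

*(i) no admitted query has both $\beta\le\frac12$ and $\|w\|\le256\sqrt{m/d}$;*

*(ii) $\|a_i\|\le2\sqrt d$ for all $i$, and $Aw^*=v$ for some $w^*\in(4\sqrt m/d)Q$;*

*(iii) the set $M=\{a:|\langle a,w\rangle|\le\beta+2\text{ for all admitted }(w,\beta)\}$ satisfies $\gamma_K(M)\ge e^{-\kappa d/(2\log d)}$.*

*Proof.* Draw the rows independently from $\mu=\gamma_K\otimes\mathrm{Unif}[1,2]$.

We first show that few rows are disclosed. Let $R$ be their number, put $k_0=\lceil2\kappa_1m\rceil$, and condition on $A$. A *pattern* specifies which queries are admitted, and the times and indices $i_1,\dots,i_{k_0}$ of the first $k_0$ distinct rows disclosed. There are at most $2^T\,2^{T+k_0}\,m^{k_0}$ patterns.

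For a fixed pattern, the query that first discloses row $i_l$ is a function of $v_{i_1},\dots,v_{i_{l-1}}$. Disclosure requires $v_{i_l}$ to lie in a set of length at most $4\delta'$ determined by that query. So each pattern has probability at most $(4\delta')^{k_0}$. Since $2T\le k_0b$,

$$\mathbb P[R\ge k_0]\le4^T(8m\delta')^{k_0}\le2^{-k_0},\qquad\text{and hence}\qquad\mathbb ER\le3\kappa_1m.\tag{3.2}$$

To control what is learned about the other rows, we produce the answers by operations on one row at a time. A *test* of an undisclosed row reports whether $\langle a_i,w\rangle-v_i$ passes, meaning that it lies in a given symmetric interval. If it fails, the test reports its sign. A *scan* tests undisclosed rows in order until one fails, so it has at most $2m+1$ outcomes.

A query is processed as follows. We check the disclosed rows directly, and scan the others with the interval $[-\beta,\beta]$. If the query is admitted, we scan with $(-\beta+2\delta',\beta-2\delta')$. Each failing row is now disclosed, and a new scan starts after it. There are at most $2T+m$ scans in total.

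Each operation is chosen from the history and involves a single row. By induction, given the history, the undisclosed rows are independent. Row $i$ has law $\mu$ conditioned on the convex set $P_i$ defined by the outcomes of its tests.

Let $\pi_s$ be the conditional probability of the observed outcome of test $s$, and put $\Lambda=\sum_s\log(1/\pi_s)$. The contribution of a scan to $\mathbb E\Lambda$ is its expected conditional entropy. Therefore

$$\mathbb E\Lambda\le(2T+m)\log(2m+1)\le H:=3\kappa_1md/\log d.\tag{3.3}$$

Consider the martingale $\mathbb E[\sum_ia_i\mid\text{history}]$. It starts at $0$, because $K$ is symmetric. Let $S$ be its final value. With respect to $\gamma$, the conditional density of an undisclosed $a_i$ is proportional to the length of a section of the convex set $P_i\cap(K\times[1,2])$. It is log-concave, so (G1) applies.

A disclosure thus gives an increment of conditional mean square at most $d$. Suppose that a test outcome of probability $\pi$ moves the mean of $a_i$ by $u$. With expectations taken before the test, Jensen's inequality and (G1) give

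$$\pi e^{\|u\|^2}\le\mathbb Ee^{\langle u,a_i-\mathbb Ea_i\rangle}\le e^{\|u\|^2/2},$$

so $\|u\|^2\le2\log(1/\pi)$. By orthogonality of the increments, (3.2) and (3.3),

$$\mathbb E\|S\|^2\le d\,\mathbb ER+2\,\mathbb E\Lambda\le4\kappa_1md.$$

A query violating (i) has $\langle a_i,w\rangle\ge\frac12$ for all $i$. Both $w$ and the violation are determined by the history. So $\langle S,w\rangle\ge m/2$, which forces $\|S\|^2\ge2^{-18}md$. By Markov's inequality, (i) fails with probability at most $2^{20}\kappa_1=1/16$.

Next, (ii) fails with probability at most $0.1$, and $\Lambda>4H$ has probability at most $1/4$. In view of (3.2), some outcome satisfies (i), (ii), $\Lambda\le4H$ and $R\le m/2$. The product of the $\pi_s$ over the tests of an undisclosed row $i$ equals $\mu(P_i)$. Hence some undisclosed row has

$$\log(1/\mu(P_i))\le8H/m\le\kappa d/(2\log d).$$

This row passed the tests of every admitted query. So $\mu(P_i)\le\mu(M\times[1,2])=\gamma_K(M)$, which proves (iii). □

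Property (iii) is what makes the stages add up without loss. Later normals are drawn from a dilation of $M$, so they cannot alter earlier answers, even though consecutive stages differ in scale only by a constant factor. By (G4), the dilation also restores the measure lost during the stage.

**Lemma 3.3 (Many stages).** *Let $J\ge0$ be an integer, and suppose $m=\lfloor\kappa d\rfloor$ if $J\ge1$. Put $\alpha_k=2^{-14}\,256^{-k}m^{-1/2}$. Assume*

$$b:=\log_2\frac{\alpha_J}{16m\delta}\ge1,$$

*and define $T$ by (3.1). For every deterministic Borel strategy making $(J+1)T$ band queries in $B$, there are a function $F$ and a point $x^*$ such that:*

*(i) the pieces of $F$ are $\frac1{16}$-Lipschitz, $\|x^*\|\le\frac18$, and $0\le F(x^*)\le0.01$;*

*(ii) if the last query $(x,t)$ is admitted, then $t>F(x^*)+\alpha_J/4-\delta$.*

*The number of pieces is $2m$ if $J=0$, and at most $4n(J+1)$ in general.*

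*Proof.* Put $\omega=d/(200\sqrt m)$, $r_k=4^{-k}\sqrt{d/m}/256$, $h_0=0$ and $z_0=0$. Stage $k$ chooses $m$ rows and a solution $w_k^*$ of their system. It defines

$$G_k(w)=\max\Big(\max_i|\langle a_i,w\rangle-v_i|,\ \omega\|w\|_\infty\Big),\qquad F_k(x)=h_k+\alpha_kG_k\Big(\frac{x-z_k}{r_k}\Big),$$

$$z_{k+1}=z_k+r_kw_k^*,\qquad h_{k+1}=h_k+\alpha_k/4.$$

When $J=0$, the term $\omega\|w\|_\infty$ is omitted. At the end we take $F=\max_{k\le J}F_k$ and $x^*=z_{J+1}$.

*Construction of stage $k$.* We maintain a closed symmetric convex set $K_k$ that contains the unit ball and has $\gamma(K_k)\ge e^{-\kappa d}$. Initially $K_0=\mathbb R^d$. Define

$$Q_k=\{z:\|z\|_\infty\le6,\ \ |\langle a,z\rangle|\le6\cdot2^{k-j}\|a\|\text{ for every normal }a\text{ of a stage }j<k\}.$$

By (G3), $\gamma(Q_k)\ge(1-e^{-18})^d\prod_{i\ge1}(1-e^{-18\cdot4^i})^m\ge e^{-\kappa d}$.

The next $T$ queries are answered by the band oracle of $\max_{j\le k}F_j$. Translate a query $(x,t)$ into

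$$w=(x-z_k)/r_k,\qquad\beta=(t+\delta-h_k)/\alpha_k,\qquad\text{with }\delta'=\delta/\alpha_k.$$

The band answer is computable from the answer of the game and from pieces that are already fixed. So the strategy induces a strategy for the game. Choose the rows and $w_k^*$ by Lem. 3.2, applied to $K_k$ and $Q_k$. Its item (ii) and $m\le\kappa d$ give

$$\omega\|w_k^*\|_\infty\le0.12,\qquad\|w_k^*\|\le24\sqrt{m/d}\le0.08,\qquad|\langle a,w_k^*\rangle|\le0.16\cdot2^{k-j},\tag{3.4}$$

where $a$ is any normal of a stage $j<k$.

Every admitted band query of this stage has

$$\beta>\tfrac12.\tag{3.5}$$

Indeed, if $J=0$, then $\|w\|\le1/r_0=256\sqrt{m/d}$. If $J\ge1$, then $\omega\|w\|_\infty\le\beta$, so $\|w\|\le200\beta\sqrt{m/d}$. In both cases Lem. 3.2(i) excludes $\beta\le\frac12$.

If $k<J$, put $K_{k+1}=2K'$, where

$$K'=\{a\in K_k:|\langle a,w_k^*\rangle|\le1,\ \ |\langle a,w\rangle|\le5\beta\text{ for the admitted band queries of stage }k\}.$$

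These queries have $\|w\|\le\beta$, so $K'$ contains the unit ball. By (G4), the function $\psi(s)=-\log\gamma(2^sK')$ is convex. Since $\beta+2\le5\beta$, Lem. 3.2(iii) and (G3) give $\psi(0)\le\kappa d+\kappa d/(2\log d)+1$. Also $\psi(\log d)\le1$, because $2^{\log d}\ge2\sqrt d$. Hence

$$\psi(1)\le\Big(1-\frac1{\log d}\Big)\psi(0)+1\le\kappa d-\frac{\kappa d}{2\log d}+2\le\kappa d,$$

and $K_{k+1}$ has the required properties.

*Later stages do not change earlier answers.* An answer "out" remains valid when pieces are added. Consider an admitted query of stage $k$, and a later stage $j=k+i$. In the coordinates of stage $j$, the query is

$$w'=4^i\Big(w-\sum_{l=k}^{j-1}4^{k-l}w_l^*\Big).$$

Every $a\in K_j$ satisfies $|\langle a,w\rangle|\le5\beta\,2^i$, and $|\langle a,w_l^*\rangle|\le2^i$ for $k\le l<j$. With (3.4) and (3.5), this gives

$$G_j(w')\le\max\big(8^i(5\beta+\tfrac43)+2,\ 4^i(\beta+0.16)\big)\le9\beta\,8^i.$$

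We have $h_j\le h_k+0.26\alpha_k$ and $\delta'\le0.01$. Using (3.5) again,

$$F_j(x)\le h_k+\alpha_k\big(0.26+\tfrac9{32}\beta\big)<h_k+\alpha_k(\beta-2\delta')=t-\delta.$$

So all the answers given are those of the band oracle of $F$.

*The value at $x^*$.* In the coordinates of stage $k$, the point $x^*$ is $w_k^*+\sum_{i=1}^{J-k}4^{-i}w_{k+i}^*$. By (3.4), the residuals of stage $k$ at this point are at most $0.16\sum_{i\ge1}2^{-i}=0.16$. The term $\omega\|\cdot\|_\infty$ is at most $0.12\cdot\frac43=0.16$. Thus $F_k(x^*)\le h_{k+1}$, and $0\le F(x^*)\le h_{J+1}\le0.01$.

By (3.5), an admitted query of the last stage has $t+\delta>h_J+\alpha_J/2=h_{J+1}+\alpha_J/4$. This proves (ii). Finally, $\|x^*\|\le\frac43r_0\cdot24\sqrt{m/d}=\frac18$. The slopes are at most $\frac1{16}$, because $\alpha_k/r_k\le1/(64\sqrt d)$, $\|a_i\|\le2\sqrt d$, and $\omega\le3\sqrt d$ when $J\ge1$. □

## 4. Link with the Chance Constrained Problem.

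**4.1. Complexity Results.** A *realization of width $\delta$* associates with each $F$ from Lem. 3.3 a log-concave $L$-Lipschitz function $\varphi:\mathbb R^n\to[0,1]$ such that:

- an answer satisfying (2.1) is computable from the query and its band answer, by a Borel rule independent of $F$;
- $\varphi\ge1-\eta$ where $t\ge F(x)+\delta$, and $\varphi<\frac12$ where $t<F(x)-\delta$.

**Lemma 4.1 (Transfer).** *In the setting of Lem. 3.3, suppose that a realization of width $\delta$ is given and that $\alpha_J\ge5\varepsilon$. Then, with $x^s=(0,\frac38)$, every method needs at least $(J+1)T$ calls on these instances.*

*Proof.* We have $\delta\le\alpha_J/(32m)\le\min(0.01,\alpha_J/40)$ and $1-\eta\ge p+25\zeta$. By Lem. 3.3(i), the set $X_\eta$ contains the ball of radius $\frac18$ around $x^s$, as well as the point $(x^*,F(x^*)+\delta)$.

Take a method with fewer than $(J+1)T$ calls. Pad it with arbitrary calls, and treat its output $(x,t)$ as the last band query. Choose $F$ by Lem. 3.3. If the output is feasible, it is admitted, and so

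$$t-f_\eta>\alpha_J/4-2\delta\ge\alpha_J/5\ge\varepsilon.\qquad\square$$

For $\xi$ uniform on $[0,\delta]$ and $\delta=2/L$, a realization is given by the joint chance constraint

$$\varphi(x,t)=\mathbb P[\ell(x)+\xi\le t\text{ for all pieces }\ell]=\min\Big(1,\max\Big(0,\frac{t-F(x)}\delta\Big)\Big).\tag{4.1}$$

The answer "out" becomes $(0,0)$, and an empty list becomes $(1,0)$. A nonempty list contains a maximal piece, which determines the value and a gradient. All these answers are exact.

**Theorem 4.2 (Complexity for oracles of absolute precision).** *There are absolute constants $\varepsilon_0>0$ and $n_0$ such that the following holds in the setting of § 2.1, whenever $n\ge n_0$ and $\log L\le n/\log^2n$.*

*(i) If $n^{-1/2}\le\varepsilon\le\varepsilon_0$, then*

$$\mathrm{Comp}=\Theta\big(\varepsilon^{-2}\log(2+L\varepsilon^3)\big).$$

*(ii) If $L\ge n^2$ and $1/L\le\varepsilon\le n^{-1/2}$, then*

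$$\mathrm{Comp}=\Theta\Big(n\log\Big(1+\frac1{n\varepsilon^2}\Big)\log L\Big).$$

*The lower bounds hold even if the oracle returns exact values and gradients of $\varphi$.*

*Proof.* The upper bounds are Props. 2.4 and 2.5. For the lower bounds we use (4.1), with $\delta=2/L$, unless stated otherwise.

For (i), suppose first that $L\varepsilon^3\ge4$. Take $J=0$ and $m=\lfloor(5\cdot2^{14}\varepsilon)^{-2}\rfloor$. Then $m_0\le m\le\kappa d$ and $\alpha_0\ge5\varepsilon$. Moreover

$$b\ge\log_2(\varepsilon^3/\delta)\ge1.\tag{4.2}$$

Lem. 4.1 gives the result, because the assumption on $\log L$ makes the minimum in (3.1) of order at least $\log(2+L\varepsilon^3)$.

If $L\varepsilon^3<4$, we only need the classical bound $\Omega(\varepsilon^{-2})$, whose proof [13] adapts as follows. Let $m=\lfloor(9\varepsilon)^{-2}\rfloor$, and count the output as the $m$-th query. At each query choose an unused coordinate $i$ with largest $|x_i|$, and add the piece $\pm x_i$ that is nonnegative there. Later pieces do not exceed it at that query. The final maximum $F$ is nonnegative at all the queries, and equals $-1/(8\sqrt m)$ at a point of norm $\frac18$.

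Let $\varphi$ be $p+25\zeta+\frac L2(t-F(x))$, truncated to $[0,1]$. Its values and gradients are computable during the run. We have $X_\eta=X\cap\{t\ge F(x)\}$, which contains the ball of radius $\frac18$ around $(0,\frac38)$, and $f_\eta\le-9\varepsilon/8$. A feasible output has $t\ge-50\eta>-\varepsilon/8$, so it is not an $\varepsilon$-solution.

For (ii), the only property of $\delta$ that we use is

$$\delta\le L^{-7/8}.\tag{4.3}$$

If $\varepsilon\sqrt n\ge10^{-3}$, then $N(n,\varepsilon)=O(n)$. Use the one-stage instance above, with $n^{-1/2}$ in place of $\varepsilon$. It has $m=\Omega(n)$, and $b\ge\frac18\log_2L$ by (4.2), (4.3) and $L\ge n^2$.

Otherwise take $m=\lfloor\kappa d\rfloor$, so that $\alpha_0\ge1/(100\sqrt n)$. Let $J$ be the largest integer with $256^{-J}\ge(500\varepsilon\sqrt n)^{1/16}$. Then $\alpha_J\ge5\varepsilon$ and $(J+1)m=\Omega(N(n,\varepsilon))$. Since $\varepsilon\ge1/L$, we also have $256^{-J}\ge L^{-1/16}$. Therefore

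$$2^b\ge L^{-1/16}\,n^{-3/2}\,L^{7/8}\ge L^{1/16}.$$

In both cases Lem. 4.1 gives $\Omega(N(n,\varepsilon)\log L)$ calls. □

The safeguard of [20, § 5.6] avoids uninformative calls altogether. The next result shows that any safeguard of this kind turns the polylogarithmic dependence on $L$ into an essentially linear one.

**Proposition 4.3 (Keeping the probability away from zero).** *In the setting of § 2.1, let $\varepsilon\le\frac14$. A method that always finds an $\varepsilon$-solution, and never queries a point where $\varphi=0$, needs at least $L/4-1$ calls in the worst case. Conversely, $O(\varepsilon^{-2}+L\log(1/\varepsilon))$ calls suffice, all at points where $\varphi\ge\frac38$.*

*Proof.* Run the method with an exact oracle for $\varphi\equiv1$, with $x^s=(0,\frac38)$, and count the output as a last query. Let $t_j$ be the minimum of $\frac14$ and the last coordinates of the first $j$ queries. The final $t_j$ is at most $-\frac14$.

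Suppose $t_{j+1}<t_j-2/L$ for some $j$. The truncation of $L(t-t_j)+2$ to $[0,1]$ is then an admissible function. It gives the same first $j$ answers and vanishes at query $j+1$, a contradiction. Hence there are at least $L/4$ queries, including the output.

For the converse, run Algorithm 2.3 with $\tau$ the power of two in $(\frac1{32L},\frac1{16L}]$, and let the search try $t=\tau,2\tau,3\tau,\dots,\frac12$. Each query is within $1/(8L)$ of a feasible point. So $\varphi\ge\frac38$ there, and no bisection occurs. Since $\sum\bar t_j\le\frac32$, a phase costs $O(\nu+L)$ calls. □

**4.2. Relation with earlier work.** The first-order complexity $N(n,\varepsilon)$ goes back to Nemirovski and Yudin [13]; see [3] for its distributional form and [14] for matching bounds in all dimensions. For the oracle (2.1), these results and a bisection per cut leave a gap of a factor $\log L$. Thm. 4.2 closes the gap in the two stated ranges. In range (i) with $L=\varepsilon^{-3}$, the logarithm disappears. In range (ii), it is unavoidable. We know of no earlier lower bound exhibiting this factor.

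The closest lower bounds are the nearly quadratic ones of Kerger [9] for exact function values and of Vempala [22] for membership oracles. They do not apply here, because one call near the boundary returns a whole gradient. Lem. 3.2 has to charge for such gradients, and Lem. 3.3 makes the charge recur at every constant-factor change of scale.

Several ingredients are borrowed:

- Nested hard instances are classical [13, 3, 14].
- Keeping the rows of a hidden matrix in a product of sets is an idea used in [16, 9].
- The estimate of how far one bit can move a conditional mean is in the spirit of communication-constrained estimation [1].
- Lem. 3.1 follows Milman's concentration proof of Dvoretzky's theorem (see [11]), and the volume estimate in Prop. 2.5 follows Gluskin [6].
- Algorithm 2.3 combines level projections [12] with the moving inner point of the in-out scheme [2].

Radial methods [17] also rely on a line search at each iteration. What Sec. 2 adds is the inequality (2.4) between cost and depth, from which the threshold $L\approx\varepsilon^{-3}$ results.

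## 5. Application: Gaussian Joint Chance Constraints.

The function (4.1) vanishes on an open set, whereas Gaussian probabilities are smooth and positive. We now show that absolute errors, even very small ones, erase this difference. Consider

$$\varphi(x,t)=\mathbb P[\ell_i(x)+s\xi_i\le t\text{ for all }i]=\prod_i\Phi(u_i),\qquad u_i=\frac{t-\ell_i(x)}s,\tag{5.1}$$

where the $\xi_i$ are independent standard Gaussian variables with distribution function $\Phi$. This is the one-sided form of the constraint in [20, (5.6)], with a nondegenerate covariance matrix.

**Theorem 5.1 (Gaussian lower bound).** *Assume the hypotheses of Thm. 4.2(ii), or those of Thm. 4.2(i) together with $L\ge\varepsilon^{-4}$. If $\eta\ge\exp(-L^{1/10})$, every method needs $\Omega(N(n,\varepsilon)\log L)$ calls on some instance (5.1), for some oracle satisfying (2.1).*

*Proof.* Put $U=\sqrt{8\log(1/\eta)}\ge8$, $s=3U/L$ and $\delta=sU$. Both cases force $L$ to exceed a large absolute constant, so $\delta\le24L^{-9/10}$ satisfies (4.3). In case (i), $L\ge\varepsilon^{-4}$ and (4.2) give $b\ge\frac18\log_2L$. By the proof of Thm. 4.2, it is therefore enough to show that (5.1) is a realization of width $\delta$. The instances used there have at most $\eta^{-2}$ pieces, and $e^{-U^2/2}=\eta^4$.

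The function $\varphi$ is log-concave, and

$$\|\nabla\varphi\|\le\frac2s\sum_i\Phi'(u_i)\prod_{j\ne i}\Phi(u_j).\tag{5.2}$$

The terms with $u_i>U$ sum to at most $\eta^2$. For $u_i\le U$, the Mills ratio bound gives $\Phi'(u_i)\le(U+1)(1-\Phi(u_i))$. Moreover $\sum_i(1-\Phi(u_i))\prod_{j\ne i}\Phi(u_j)\le1$, because this is the probability that exactly one inequality fails. Hence $\|\nabla\varphi\|\le2(U+2)/s\le L$. The same bound holds for every subproduct.

If the band answer is "out", some $u_i$ is below $-U$. Then $\varphi\le\eta^4$, and every term of the sum in (5.2) is at most $\eta^4$. So $(0,0)$ satisfies (2.1).

If the query is admitted, write $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ is the product over the listed pieces. The other pieces have $u_i>U$. Thus $\varphi_2\ge1-\eta^2$ and $\|\nabla\varphi_2\|\le L\eta^2$. It follows that

$$|\varphi-\varphi_1|\le\eta^2,\qquad\|\nabla\varphi-\nabla\varphi_1\|\le2L\eta^2,$$

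so $(\varphi_1,\nabla\varphi_1)$ satisfies (2.1). Finally, $t\ge F(x)+\delta$ implies $u_i\ge U$ for all $i$, and hence $\varphi\ge1-\eta$. □

On the same instances, an exact oracle for $c=\log p-\log\varphi$ gives a cut at every infeasible point, and $O(N(n,\varepsilon))$ calls suffice. The additional factor $\log L$ is thus caused by measuring the error in $\varphi$ rather than in $\log\varphi$.

## Conclusions.

An oracle of absolute precision is accurate enough for the convergence theory in [20], as long as the probabilities stay away from zero. It does not, in general, support the complexity of an exact oracle for the logarithmic constraint. In the two ranges of Thm. 4.2 we have determined the loss up to absolute constants. No deterministic choice of stabilization, improvement function or bundle management can avoid it.

The bounds are worst-case statements, and their constants are far too crude to predict running times. They concern black-box access only. A method that reads the matrices defining the constraint, or evaluates small probabilities with relative precision, is not subject to them. We have not settled the case of randomized methods, nor the parameter ranges left out of Thm. 4.2.

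## REFERENCES

[1] L. P. Barnes, Y. Han, and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, J. Mach. Learn. Res., 21 (2020).

[2] W. Ben-Ameur and J. Neto, *Acceleration of cutting-plane and column generation algorithms: Applications to network design*, Networks, 49 (2007), pp. 3–17.

[3] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

[4] L. A. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys., 214 (2000), pp. 547–563.

[5] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, *The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems*, J. Funct. Anal., 214 (2004), pp. 410–427.

[6] E. D. Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb., 64 (1989), pp. 85–96.

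[7] A. Genz, *Numerical computation of multivariate normal probabilities*, J. Comput. Graph. Statist., 1 (1992), pp. 141–149.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[9] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.

[10] C. G. Khatri, *On certain inequalities for normal distributions and their applications to simultaneous confidence bounds*, Ann. Math. Statist., 38 (1967), pp. 1853–1867.

[11] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[12] C. Lemaréchal, A. Nemirovskii, and Yu. Nesterov, *New variants of bundle methods*, Math. Program., 69 (1995), pp. 111–147.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

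[14] M. Obozov and A. Gasnikov, *Optimal oracle complexity across all dimensions with quadratic work per iteration*, arXiv:2612.37288, 2026.

[15] A. Prékopa and T. Szántai, *Flood control reservoir system design using stochastic programming*, Math. Programming Study, 9 (1978), pp. 138–151.

[16] L. Rademacher and S. Vempala, *Dispersion of mass and the complexity of randomized geometric algorithms*, Adv. Math., 219 (2008), pp. 1037–1069.

[17] J. Renegar, *"Efficient" subgradient methods for general convex optimization*, SIAM J. Optim., 26 (2016), pp. 2649–2676.

[18] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., 62 (1967), pp. 626–633.

[19] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 6 (1996), pp. 587–600.

[20] W. van Ackooij and C. Sagastizábal, *Constrained bundle methods for upper inexact oracles with application to joint chance constrained energy problems*, SIAM J. Optim., 24 (2014), pp. 733–765. Numbering refers to the preprint.

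[21] A. F. Veinott, *The supporting hyperplane method for unimodal programming*, Oper. Res., 15 (1967), pp. 147–152.

[22] S. S. Vempala, *A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model*, arXiv:2609.30215, 2026.
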